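# Quantifying over Paid Queries: The Decidability Boundary for Information Mining Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the logic SPQ of Dolgorukov, Galimullin and Gladyshev, groups of agents spend their budgets on answers to specified questions. We add quantifiers over questions, so that one can say what a group can or cannot find out with a given number of purchases. The quantifiers range over all propositional formulas, or over all epistemic formulas as in arbitrary public announcement logic. We classify the fragments obtained by restricting how quantifiers nest: satisfiability is decidable exactly when no existential quantifier may occur in the scope of a universal one. This maximal fragment is in 2EXPTIME, with no restriction on knowledge, common knowledge or linear inequalities. It is 2EXPTIME-complete if there are at least two agents or questions are propositional. With at least two agents, satisfiability for the full logic is $\Sigma^1_1$-complete. As in SPQ, agents may be uncertain about prices and budgets. For propositional questions we show that decidability fails if agents must know their own prices and budgets.

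## 1 Introduction

This paper studies automated reasoning about what agents can afford to learn. We start from the logic of semi-public queries SPQ [1]. Its operator $[?_G^A]$ describes a group $G$ that pays to learn whether $A$ holds, while everybody else observes only the purchase. An SPQ formula must name the questions that are asked. A specification of an information mining system, however, typically says that *some* purchase achieves a goal, or that *no* purchase reveals a secret.

The authors of [1] propose two extensions as future work: quantifiers over queries, and questions that are not propositional. The outlook for their combination seems poor. Arbitrary public announcement logic (APAL) [2] and its group and coalition variants are undecidable [3, 4]. With common knowledge, unnested universal quantifiers already make APAL undecidable [5, Lemmas 1 and 2].

We show that priced queries behave differently. Our logic QSPQ adds the operator $[?_G]\varphi$, "after every query that $G$ can afford, $\varphi$ holds", and its dual $\langle ?_G\rangle\varphi$. Put a formula in negation normal form and read its quantifiers along each branch of the syntax tree. The resulting words over $\{\exists,\forall\}$ are its *patterns*. For a set of words $\Pi$, the *$\Pi$-fragment* consists of the formulas whose patterns all lie in $\Pi$.

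**Theorem 1.1.** Let questions be either the propositional formulas or the formulas of epistemic logic with common knowledge.

1. If $\Pi$ is closed under deleting letters, then satisfiability for the $\Pi$-fragment is decidable iff $\Pi\subseteq\exists^*\forall^*$.
2. Satisfiability for the $\exists^*\forall^*$-fragment is in 2EXPTIME. It is 2EXPTIME-complete if there are at least two agents or questions are propositional.
3. With at least two agents, satisfiability for QSPQ is $\Sigma^1_1$-complete, so the logic has no recursive axiomatisation.

The decidable fragment allows knowledge operators anywhere between the quantifiers. Each state may therefore need its own witnesses, and universal quantifiers must be checked against all combinations of them. Our main idea is to make a question unaffordable at the states where it is not needed. We build a tree model in which each state can afford only polynomially many questions, up to equivalence and negation. Epistemic questions raise a further difficulty, since their answers depend on earlier purchases. We resolve it by constructing questions that recognise the updated model in which they are asked.

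Section 2 defines the logic. Section 3 gives the decision procedure. Section 4 proves the lower bounds and shows that two natural modifications destroy decidability. Sections 5 and 6 discuss related work and open problems.

## 2 Logic of Quantified Semi-public Queries

### 2.1 Language

Fix a countably infinite set of letters and a finite non-empty set $\mathbb{AG}$ of agents. Groups are non-empty. The *question language* $\mathcal Q$ is either propositional logic or its extension with the operators $K_i$ and $C_G$. We call these the *propositional* and the *epistemic* case. Results hold in both cases unless stated otherwise. Questions are *similar*, written $A\approx B$, if $A\leftrightarrow B$ or $A\leftrightarrow\neg B$ is valid on S5 models.

**Definition 2.1 (Language).** Formulas of QSPQ are given by
$$\varphi::=p\mid k_1t_1+\dots+k_rt_r\ge k\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\mid C_G\varphi\mid[?_G^A]\varphi\mid[?_G]\varphi .$$
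Here $A\in\mathcal Q$, the coefficients are integers written in binary, and each term $t_j$ is a budget $b_i$ or a price $c_i(B)$ with $B\in\mathcal Q$.

The duals are $\hat K_i$, $\hat C_G$, $\langle ?_G^A\rangle$ and $\langle ?_G\rangle$. Only $[?_G]$ and $\langle ?_G\rangle$ contribute to patterns. A *literal* is a letter, an inequality, or the negation of either.

**Example 2.2.** Write $Kw_i\,p$ for $K_ip\vee K_i\neg p$. The formula
$$C_{\mathbb{AG}}\langle ?_G\rangle\langle ?_G\rangle\bigl(Kw_i\,p\wedge[?_l][?_l]\neg Kw_l\,p\bigr)$$
says that the following is common knowledge: two purchases by $G$ can settle $p$ for $i$, in such a way that a rival $l$ cannot then settle $p$ with two purchases. Its patterns are $\exists\exists$ and $\exists\exists\forall\forall$.

### 2.2 Semantics

Models and updates are those of [1], with $\mathcal Q$ as the question language.

**Definition 2.3 (Model).** A model is a tuple $\mathcal M=(W,(\sim_i)_{i\in\mathbb{AG}},\mathsf{Cost},\mathsf{Bdg},V)$. Each $\sim_i$ is an equivalence relation on $W$, and $V$ is a valuation. The values $\mathsf{Cost}_i(w,A)$ and $\mathsf{Bdg}_i(w)$ are non-negative rationals. We require $\mathsf{Cost}_i(w,\top)=0$, and $\mathsf{Cost}_i(w,A)=\mathsf{Cost}_i(w,B)$ whenever $A\approx B$.

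**Definition 2.4 (Updated model).** Put $sh(w,G,A)=\min_{j\in G}\mathsf{Cost}_j(w,A)/|G|$. The model $\mathcal M^{(G,A)}$ is obtained as follows.

- At each $w$, subtract $sh(w,G,A)$ from the budget of every member of $G$.
- Delete the states at which some budget becomes negative.
- For $i\in G$, keep only those $\sim_i$-pairs that agree on $A$ in $\mathcal M$.

Everything else is inherited.

**Definition 2.5 (Semantics).** Boolean and epistemic operators have their usual meaning. Inequalities are evaluated using the prices and budgets at the current state. Further,

- $\mathcal M,w\models[?_G^A]\varphi$ iff $w$ is deleted by the update or $\mathcal M^{(G,A)},w\models\varphi$;
- $\mathcal M,w\models[?_G]\varphi$ iff $\mathcal M,w\models[?_G^A]\varphi$ for all $A\in\mathcal Q$.

A *context* is a sequence $\sigma=(G_1,A_1)\dots(G_k,A_k)$, and $\epsilon$ is the empty context. Performing the updates in order gives $\mathcal M^\sigma$, whose states are said to *survive* $\sigma$. The *$i$-view* of a survivor $w$ lists, for each $l$ with $i\in G_l$, the truth value of $A_l$ at $w$ after the first $l-1$ updates. Since prices are non-negative, induction on $k$ gives the following.

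**Lemma 2.6.**

1. A state $w$ survives $\sigma$ iff $\mathsf{Bdg}_i(w)-\sum_{l:\,i\in G_l}sh(w,G_l,A_l)\ge0$ for all $i$. These numbers are then its budgets in $\mathcal M^\sigma$.
2. Two survivors are $i$-related in $\mathcal M^\sigma$ iff they are $i$-related in $\mathcal M$ and have the same $i$-view.
3. Replacing a question by a similar one does not change $\mathcal M^\sigma$.

## 3 A Decision Procedure for the $\exists^*\forall^*$-Fragment

Fix a formula $\varphi$ of this fragment in negation normal form, and let $n=|\varphi|+|\mathbb{AG}|$. Let $N$ consist of $\top$ and the questions occurring in $\varphi$ as superscripts or in price terms.

We first define types, which describe one state together with a few questions. We then show that $\varphi$ is satisfiable iff it belongs to a type in a suitably closed set. Finally, we compute the largest such set.

### 3.1 Types

The occurrences of existential quantifiers in $\varphi$ form a forest $\mathcal E$ under nesting.

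A *stock* is a forest $F$ whose nodes, called *slots*, are numbers in $\{1,\dots,5n^3\}$. Slots are labelled by elements of $\mathcal E$. Roots carry roots of $\mathcal E$, and the label of a child is a child of its parent's label. A *substock* is a subset closed under parents, with the inherited structure. Slots will stand for the questions that witness existential quantifiers.

An *$F$-context* is a sequence of at most $n$ pairs $(G,z)$, where $G$ occurs in $\varphi$ and $z\in F\cup N$.

**Definition 3.1 (Instance).** An instance over $F$ is a pair $(\sigma,\chi)$ of one of two kinds.

**(a)** Here $\chi$ is a subformula occurrence of $\varphi$, outside superscripts and price terms. The $F$-context $\sigma$ has one entry for each dynamic operator above $\chi$, outermost first, with that operator's group. The second components are chosen as follows.

- An explicit query contributes its question.
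- A universal quantifier contributes any element of $F\cup N$.
- The existential occurrences $e_1,\dots,e_k$ contribute slots $z_1,\dots,z_k$ that form a path down from a root of $F$ and have labels $e_1,\dots,e_k$.

**(b)** Here $\sigma$ is any $F$-context, and $\chi$ is a subformula of the negation normal form of $A$ or $\neg A$, for some $A\in N$.

The *children* of $(\sigma,\chi)$ are the instances $(\sigma',\psi)$ of the same kind in which $\psi$ is an immediate subformula of $\chi$. Here $\sigma'$ extends $\sigma$ by one entry if $\chi$ begins with a dynamic operator, and $\sigma'=\sigma$ otherwise.

Note that the instances over a substock $Z$ are exactly the instances over $F$ whose slots lie in $Z$.

**Definition 3.2 (Type).** A type $t$ consists of:

- a stock $F$ and a prefix-closed set of $F$-contexts, called *live*;
- a bit $ans(\sigma,z)$ for each live $\sigma$ and each $z\in F\cup N$;
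- a binary relation $\sqsubseteq$ on live contexts;
- a set $\Gamma$ of instances over $F$ with live contexts;
- for each agent $i$, a set $T_i$ of triples $(\sigma,\chi,\bar a)$, where $(\sigma,\chi)$ is any instance over $F$ and $\bar a\in\{0,1\}^{\le n}$.

For live $\sigma=(G_1,z_1)\dots(G_k,z_k)$, let $view_i(\sigma)$ list the bits $ans(\sigma_{<l},z_l)$ with $i\in G_l$, where $\sigma_{<l}$ is the prefix of length $l-1$. We impose the following conditions.

**(T1)** There are truth values for letters, and non-negative rational budgets and prices for the elements of $F\cup N$, with these properties. The question $\top$ is free, and similar members of $N$ have equal prices. When computed as in Lemma 2.6(1), the surviving $F$-contexts are exactly the live ones, and every literal in $\Gamma$ is true after its context.

**(T2)** Let $(\sigma,\chi)\in\Gamma$. If $\chi$ is a conjunction or a dynamic box, all its children with live contexts are in $\Gamma$. If $\chi$ is a disjunction or a dynamic diamond, some child is in $\Gamma$.

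**(T3)** If $(\sigma,K_i\psi)\in\Gamma$, then $(\sigma,\psi,view_i(\sigma))\in T_i$. If $(\sigma,C_H\psi)\in\Gamma$, then $(\sigma,\psi)\in\Gamma$ and $(\sigma,C_H\psi,view_i(\sigma))\in T_i$ for all $i\in H$.

**(T4)** If $\sigma$ is live and $(\sigma,\chi,view_i(\sigma))\in T_i$, then $(\sigma,\chi)\in\Gamma$.

**(T5)** For live $\sigma$ and $A\in N$, the set $\Gamma$ contains $(\sigma,A)$ if $ans(\sigma,A)=1$, and $(\sigma,\neg A)$ otherwise, in negation normal form.

**(T6)** If $\sigma\sqsubseteq\sigma'\sqsubseteq\sigma$, then $ans(\sigma,z)=ans(\sigma',z)$ for all $z\in F$. In the propositional case, $\sqsubseteq$ relates all pairs of live contexts.

We add the index $t$ to these components when needed. The table $T_i$ describes a whole $\sim_i$-class. Its entry $(\sigma,\chi,\bar a)$ asserts $\chi$ at all survivors of $\sigma$ in that class whose view is $\bar a$. This makes sense even if the current state does not survive $\sigma$.

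There is a *link* $t\xrightarrow{i,Z}t'$ if $Z$ is a common substock of $F_t$ and $F_{t'}$, and the two tables $T_i$ agree on instances over $Z$. Write $t\equiv_i^\sigma t'$ if $\sigma$ is a live context of both types and has the same $i$-view in both. A *$\sigma$-step* is a link $t\xrightarrow{i,Z}t'$ such that $\sigma$ is a $Z$-context and $t\equiv_i^\sigma t'$.

**Definition 3.3 (Good set).** A set $S$ of types is good if the following hold for each $t\in S$, with all steps taken inside $S$.

**(G1)** If $(\sigma,\hat K_i\psi)\in\Gamma_t$, a $\sigma$-step with agent $i$ leads from $t$ to some $t'$ with $(\sigma,\psi)\in\Gamma_{t'}$.

**(G2)** If $(\sigma,\hat C_H\psi)\in\Gamma_t$, a finite sequence of $\sigma$-steps with agents in $H$ leads from $t$ to some $t'$ with $(\sigma,\psi)\in\Gamma_{t'}$.

**(G3)** If $\sigma,\sigma'$ are live in $t$ and $\sigma\not\sqsubseteq_t\sigma'$, some sequence of $\sigma$-steps from $t$ ends with a step $t'\xrightarrow{i,Z}t''$ such that $t'\not\equiv_i^{\sigma'}t''$.

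### 3.2 From models to types

Fix a model $\mathcal M$. A map $f:F\to\mathcal Q$, extended by the identity on $N$, turns each $F$-context $\sigma$ into a context $f(\sigma)$. Call $(\sigma,\chi)$ *true at $w$* if $w$ survives $f(\sigma)$ and $\mathcal M^{f(\sigma)},w\models\chi$. Call $(F,f)$ *saturated at $w$* if every instance $(\sigma,\langle ?_G\rangle\psi)$ that is true at $w$ has a child true at $w$.

The next lemma is the only place where the restriction on patterns is used.

**Lemma 3.4.** Let $Z$ be a stock with at most $2n^2$ slots, and let $f:Z\to\mathcal Q$. For every state $w$, the pair $(Z,f)$ extends to a pair saturated at $w$.

*Proof.* Add a fresh copy of $\mathcal E$. Below each $z\in Z$, attach a fresh copy of the part of $\mathcal E$ strictly below the label of $z$. This uses at most $2n^2+(2n^2+1)n\le5n^3$ slots in total.

No universal quantifier lies above an existential one. Hence the proper ancestors of a new slot $z'$ with label $e$ determine a unique instance of $e$. Every instance of $e$ over the enlarged stock arises from some new slot in this way. Working downwards, let $f(z')$ be a question witnessing that instance if it is true at $w$, and $\top$ otherwise. ∎

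**Lemma 3.5.** If $\varphi$ is satisfiable, some good set contains a type $t$ with $(\epsilon,\varphi)\in\Gamma_t$.

*Proof.* Let $\mathcal M$ satisfy $\varphi$. For $(F,f)$ saturated at $w$, define $tp(w,F,f)$ as follows.

- A context $\sigma$ is live iff $w$ survives $f(\sigma)$.
- The bit $ans(\sigma,z)$ is the truth value of $f(z)$ at $w$ in $\mathcal M^{f(\sigma)}$.
- The set $\Gamma$ consists of the instances true at $w$.
- A triple $(\sigma,\chi,\bar a)$ is in $T_i$ iff $(\sigma,\chi)$ is true at every $u\sim_iw$ that survives $f(\sigma)$ with $i$-view $\bar a$.
- In the propositional case, $\sqsubseteq$ relates all pairs. In the epistemic case, $\sigma\sqsubseteq\sigma'$ iff every agent-labelled path from $w$ in $\mathcal M^{f(\sigma)}$ is also a path in $\mathcal M^{f(\sigma')}$.

Conditions (T1)–(T5) follow from the semantics, using saturation for (T2) and reflexivity for (T4). For (T6), propositional answers do not depend on the context. In the epistemic case, $\sigma\sqsubseteq\sigma'\sqsubseteq\sigma$ means that $w$ generates the same Kripke submodel after both contexts, so all questions have the same answers at $w$.

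Let $S$ be the set of all these types. By Lemma 3.4 with $Z=\emptyset$, one of them contains $(\epsilon,\varphi)$.

Now consider a requirement of Definition 3.3 at $tp(w,F,f)$. It comes with a path $w=w_0,\dots,w_k$ in $\mathcal M^{f(\sigma)}$. For (G1) and (G2), take a path witnessing the formula. For (G3), take a path whose last edge is absent from $\mathcal M^{f(\sigma')}$.

Let $Z$ consist of the slots of $\sigma$, those of $\sigma'$ in case (G3), and their ancestors. Then $|Z|\le2n^2$. At each $w_l$ with $l\ge1$, extend $(Z,f|_Z)$ by Lemma 3.4 and take the resulting type. On instances over $Z$, the table $T_i$ depends only on $f|_Z$ and the $\sim_i$-class. So consecutive types are linked. By Lemma 2.6(2), these links are $\sigma$-steps that meet the requirement. ∎

### 3.3 From types to models

Let $S$ be good, and let $t_0\in S$ contain $(\epsilon,\varphi)$. For each type, fix a choice of values witnessing (T1). We construct a model $\mathcal M$.

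**States.** The states are the finite sequences of links in $S$ that start at $t_0$. They form a countable tree whose edges have labels $(i,Z)$. Let $t(v)$ be the last type of $v$. Put $v\sim_iv'$ iff every edge of the undirected tree path from $v$ to $v'$ has agent $i$. The budgets at $v$, the prices of members of $N$, and the truth values of letters of $\varphi$ and $N$ are those chosen for $t(v)$.

**Threads.** For a slot $z$, consider the nodes whose stock contains $z$ and the edges whose set $Z$ contains $z$. The connected components of this graph are the *$z$-threads*.

Take a fresh letter $p_t$ for each $t\in S$, true exactly at the nodes of type $t$. For each slot $z$ and each $z$-thread $\zeta$, take a fresh letter $r_{z,\zeta}$, true everywhere, and put
$$A_{z,\zeta}:=r_{z,\zeta}\leftrightarrow B_z .$$
In the propositional case,
$$B_z:=\bigvee\{p_t: z\in F_t,\ ans_t(\epsilon,z)=1\}.$$
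In the epistemic case, put
$$\mathit{Fit}(\sigma):=C_{\mathbb{AG}}\bigwedge\{\neg(p_t\wedge\hat K_ip_{t'}): i\in\mathbb{AG},\ t,t'\in S,\ t\not\equiv_i^\sigma t'\},$$
$$B_z:=\bigvee_{t:\,z\in F_t}\ \bigvee_{\sigma':\,ans_t(\sigma',z)=1}\Bigl(p_t\wedge \mathit{Fit}(\sigma')\wedge\bigwedge_{\sigma'':\,\sigma'\not\sqsubseteq_t\sigma''}\neg \mathit{Fit}(\sigma'')\Bigr),$$
where $\sigma'$ and $\sigma''$ range over the live contexts of $t$. Informally, $B_z$ identifies the current context from the shape of the model and returns the answer prescribed for it.

**Prices.** At $v\in\zeta$, give $A_{z,\zeta}$ the prices chosen for $z$ in $t(v)$. Extend all assigned prices to similar questions. This is consistent: flipping $r_{z,\zeta}$ at a state flips $A_{z,\zeta}$ there, so $A_{z,\zeta}$ is not similar to any formula that omits this letter.

Every remaining price at $v$ is set to $|\mathbb{AG}|\,(1+\max_j\mathsf{Bdg}_j(v))$. No group can afford such a question at $v$.

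For a slot $z$ of $t(v)$, let $z^v$ be $A_{z,\zeta}$ for the $z$-thread $\zeta$ through $v$. Let $A^v=A$ for $A\in N$. This turns each $F_{t(v)}$-context $\sigma$ into a context $\sigma^v$. By (T1), $v$ survives $\sigma^v$ iff $\sigma$ is live in $t(v)$.

**Lemma 3.6.** Suppose that $v'$ survives $\sigma^v$. Then $\sigma$ is live in $t(v')$, $\sigma^{v'}=\sigma^v$, and the two types have the same instances with context $\sigma$. If also $v\sim_iv'$, their tables $T_i$ agree on these instances.

*Proof.* A question $A_{z,\zeta}$ is unaffordable outside $\zeta$, so $v'$ lies on every thread used in $\sigma^v$. Threads are connected subtrees. Hence every edge on the path from $v$ to $v'$ has all slots of $\sigma$ in its substock. This gives the first three claims. If $v\sim_iv'$, all these edges are links with agent $i$, and each preserves the table entries in question. ∎

Call $k$ *correct* if the following holds for every $v$, every $\sigma$ live in $t(v)$ with $|\sigma|<k$, and every $z\in F_{t(v)}\cup N$:
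$$\mathcal M^{\sigma^v},v\models z^v\quad\text{iff}\quad ans_{t(v)}(\sigma,z)=1 .$$
Suppose that $k$ is correct, $\sigma$ is live in $t(v)$, and $|\sigma|\le k$. Then the actual views of survivors are those recorded in their types. Lemmas 2.6 and 3.6 give two facts.

**(†)** Survivors $u,u'$ of $\sigma^v$ are $i$-related in $\mathcal M^{\sigma^v}$ iff $u\sim_iu'$ and $t(u)\equiv_i^\sigma t(u')$.

**(‡)** Every sequence of $\sigma$-steps in $S$ from $t(v)$ is realised by a path from $v$ in $\mathcal M^{\sigma^v}$, with the same agents and types.

For (‡), append the steps to $v$. The resulting nodes stay on the threads of $\sigma^v$ and have $\sigma$ live, so they survive and (†) applies.

Let $d(\chi)$ be the nesting depth of dynamic operators in $\chi$.

**Lemma 3.7 (Truth Lemma).** If $k$ is correct, $(\sigma,\chi)\in\Gamma_{t(v)}$ and $|\sigma|+d(\chi)\le k$, then $\mathcal M^{\sigma^v},v\models\chi$.

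*Proof.* By induction on $\chi$, for all $v$ and $\sigma$.

**Literals** follow from (T1). **Boolean connectives, explicit queries and $\langle ?_G\rangle$** follow from (T2) and the induction hypothesis.

**Case $[?_G]\psi$.** Suppose that $v$ survives $\sigma^v(G,A)$. By the choice of prices, $A\approx z^v$ for some $z\in F_{t(v)}\cup N$. Then $\sigma(G,z)$ is live, so $(\sigma(G,z),\psi)\in\Gamma_{t(v)}$ by (T2). Apply the induction hypothesis and Lemma 2.6(3).

**Case $K_i\psi$.** Let $v'$ be $i$-related to $v$ in $\mathcal M^{\sigma^v}$. By (†), their types record the same $i$-view $\bar a$. By (T3) and Lemma 3.6, $(\sigma,\psi,\bar a)$ belongs to the table $T_i$ of $t(v')$. By (T4), $(\sigma,\psi)\in\Gamma_{t(v')}$. Since $\sigma^{v'}=\sigma^v$, the induction hypothesis applies.

**Case $C_H\psi$.** The same argument carries $(\sigma,C_H\psi)$ along every $H$-path from $v$ in $\mathcal M^{\sigma^v}$. At each node of the path, (T3) gives $(\sigma,\psi)$.

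**Cases $\hat K_i\psi$ and $\hat C_H\psi$.** Use (G1) or (G2), then (‡) and the induction hypothesis. ∎

**Lemma 3.8.** Every $k\le n$ is correct.

*Proof.* Zero is trivially correct. Assume that $k$ is correct, and let $\sigma$ be live in $t=t(v)$ with $|\sigma|=k$. For $z\in N$, use (T5) and Lemma 3.7.

For a slot $z$, we must show that $B_z$ has value $ans_t(\sigma,z)$ at $v$ in $\mathcal M^{\sigma^v}$. In the propositional case this follows from (T6). In the epistemic case, we make two observations about this pointed model.

- $\mathit{Fit}(\sigma)$ is true, by (†).
- If $\sigma'$ is live in $t$ and $\sigma\not\sqsubseteq_t\sigma'$, then $\mathit{Fit}(\sigma')$ is false, by (G3) and (‡).

If $ans_t(\sigma,z)=1$, the disjunct of $B_z$ indexed by $t$ and $\sigma$ is therefore true.

Conversely, suppose that some disjunct is true. Its indices are $t$ and some $\sigma'$ with $ans_t(\sigma',z)=1$. Since $\mathit{Fit}(\sigma')$ holds, $\sigma\sqsubseteq_t\sigma'$. Since $\mathit{Fit}(\sigma)$ holds, the last conjunct forces $\sigma'\sqsubseteq_t\sigma$. By (T6), $ans_t(\sigma,z)=1$. ∎

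**Theorem 3.9 (Decidability).** Satisfiability for the $\exists^*\forall^*$-fragment is decidable in time $2^{2^{O(n\log n)}}$.

*Proof.* By Lemmas 3.5, 3.7 and 3.8, $\varphi$ is satisfiable iff some good set contains a type with $(\epsilon,\varphi)\in\Gamma$.

Over each stock there are $2^{O(n\log n)}$ contexts and instances. Hence there are at most $2^{2^{O(n\log n)}}$ candidate types. Conditions (T2)–(T6) are checked directly, and similarity on $N$ is decidable in exponential time [6].

For (T1), introduce an unknown for each minimum price, that is, for each pair $(G,z)$. The condition becomes a Boolean combination of letters and linear inequalities, of total size $2^{O(n\log n)}$. We decide it by trying all truth assignments and using linear programming.

Start with all types and repeatedly delete those violating (G1)–(G3) in the current set. Each test is a graph reachability problem. No member of a good set is ever deleted, and the final set is good. It is therefore the largest good set, and it is found within the stated time. ∎

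Formulas without quantifier alternation are closed under negation. So both satisfiability and validity are decidable for them, at every nesting depth.

## 4 Complexity Profile of QSPQ

In this section $[?]$ and $b$ abbreviate $[?_a]$ and $b_a$ for a fixed agent $a$. In the models we construct, all agents have the same relations, budgets and prices. The question $\top$ is always free, and specified prices extend to similar questions.

### 4.1 A matching lower bound

**Theorem 4.1.** Suppose that there are at least two agents or that questions are propositional. Then satisfiability is 2EXPTIME-hard for formulas without common knowledge whose only non-empty patterns are $\exists$ and $\forall\forall$.

*Proof.* Choose an observer $o\ne a$, or take $o=a$ in the propositional case. Write $K$ for $K_o$.

Alternating exponential space equals 2EXPTIME [7]. Take an alternating machine for a 2EXPTIME-hard language that uses $2^h$ cells, with $h$ polynomial in the input length. We may assume that all computations halt, the initial configuration is non-halting, and the two end cells are blank and never visited. Each non-halting configuration has two successors, indexed by $d\in\{0,1\}$. Configurations are words over an alphabet $\Delta$. An interior cell of the $d$-th successor is a function $\delta_d$ of that cell and its two neighbours.

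Each state carries two *layers* $\ell\in\{0,1\}$. A layer is a block of letters encoding an address below $2^h$, a symbol in $\Delta$, and a window in $\Delta^3$. We let every valuation encode some such triple. For a set $X$ of address letters, let $[X]$ be the sequence of operators $[?_o^p]$ with $p\in X$. Let $X_\ell$ be the address letters of layer $\ell$, and let $X_*=X_0\cup X_1$. Put
$$\mathit{Full}:=\bigwedge_{p\in X_*}K[X_*\setminus\{p\}](\hat Kp\wedge\hat K\neg p),\qquad \mathit{Fun}_\ell:=K[X_\ell]\bigwedge_{q\text{ in layer }\ell}(Kq\vee K\neg q).$$
When address letters are free, $\mathit{Full}$ says that every pair of addresses occurs in the current $o$-class. The formula $\mathit{Fun}_\ell$ says that, in this class, the address of layer $\ell$ determines its symbol and window. Together they make layer $\ell$ spell a word of length $2^h$.

We use the following propositional formulas of polynomial size.

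- $\mathit{rej}_\ell$, $\mathit{ex}_\ell$ and $\mathit{un}_\ell$ say that the symbol of layer $\ell$ carries a rejecting, existential or universal control state.
- $\mathit{Init}$ says that the symbol of layer 0 is that of the initial configuration at its address.
- $\mathit{Step}_{\ell,d}$ says two things. If the addresses differ by at most one, the symbol of layer $\ell$ is the corresponding entry of the window of layer $1-\ell$. The symbol of layer $1-\ell$ is $\delta_d$ of its window, or blank at an end cell.

With fresh letters $e_{\ell,d}$, put $L_{\ell,d}:=\hat K(e_{\ell,d}\wedge b=2)$ and
$$\mathit{Conf}_\ell:=\mathit{Full}\wedge \mathit{Fun}_\ell\wedge K\neg \mathit{rej}_\ell\wedge(\hat K\mathit{ex}_\ell\to L_{\ell,0}\vee L_{\ell,1})\wedge(\hat K\mathit{un}_\ell\to L_{\ell,0}\wedge L_{\ell,1}).$$
The reduction outputs the conjunction of
$$K\Bigl(b=5\wedge\bigwedge_{p\in X_*}c_o(p)=0\Bigr),\qquad\langle ?\rangle(\mathit{Conf}_0\wedge K\mathit{Init}),$$
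$$\bigwedge_{\ell,d}K\Bigl(e_{\ell,d}\to\langle ?\rangle(b=3\wedge \mathit{Conf}_{1-\ell})\wedge[?][?](b=0\to \mathit{Full}\wedge K\mathit{Step}_{\ell,d})\Bigr).$$

Suppose that this holds at $w$. For $u\sim_ow$ surviving $(a,A)$, let $E(A,u)$ be its $o$-class after that query. Call a word *represented* if layer $\ell$ spells it in some $E(A,u)$ satisfying $\mathit{Conf}_\ell$. The initial configuration is represented, and no rejecting one is.

Let $E(A,u)$ represent a non-halting configuration in layer $\ell$ and satisfy $L_{\ell,d}$. It contains a state $u'$ where $e_{\ell,d}$ holds and $A$ costs 3. Some question $B$ costs 2 at $u'$ and makes $\mathit{Conf}_{1-\ell}$ true on $E(B,u')$. Asking $A$ and then $B$ leaves budget 0 at $u'$. So the resulting $o$-class $E$ satisfies $\mathit{Full}\wedge K\mathit{Step}_{\ell,d}$.

We have $E\subseteq E(A,u)\cap E(B,u')$. Indeed, a state surviving both queries survives each separately. Moreover, either $o$ receives no answers, or the answer to $B$ is unaffected by the first query. As $E$ contains every pair of addresses, $E(B,u')$ represents the $d$-th successor. Thus represented configurations have the successors required for acceptance. Since all computations halt, the machine accepts.

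Conversely, take a finite accepting computation tree. Assign to each node the windows of its parent's configuration, padded with blanks, and arbitrary windows to the root. Create a state for each edge $(v,v')$ and each pair of addresses $(j,j')$. All states are indistinguishable and have budget 5.

If $v$ has depth of parity $\ell$ and $v'$ is its $d$-th successor, this state satisfies $e_{\ell,d}$ and no other such letter. Its layer $\ell$ describes $v$ at $j$, and its other layer describes $v'$ at $j'$.

For each node $v$, take a fresh letter $r_v$, true everywhere. It costs 3 on edges leaving $v$, 2 on the edge entering $v$, and 6 elsewhere. Address letters are free, and all other questions cost 6. Asking $r_v$ leaves exactly the edges incident with $v$, and makes $\mathit{Conf}_\ell$ true for the parity $\ell$ of $v$. Two questions exhaust the budget on $(v,v')$ only if they are similar to $r_v$ and $r_{v'}$, and then only that edge survives. So the formula holds on any edge leaving the root. ∎

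### 4.2 Undecidability of the pattern $\forall\exists$

A *reflection system* has a positive integer $L$, parameters $\bar u$, a constraint $\Phi(\bar u)$, and finitely many rules $\rho=(\theta_\rho(x,\bar u),\tau_\rho(\bar u))$. Here $\Phi$ and $\theta_\rho$ are Boolean combinations of linear inequalities, and $\tau_\rho$ is an affine term, all with integer coefficients.

A *solution* consists of non-negative rationals $\bar u$ satisfying $\Phi$ and a set $P\subseteq[0,L]\cap\mathbb Q$ containing 0, such that for every rule
$$x\in P\text{ and }\theta_\rho(x,\bar u)\quad\text{imply}\quad\tau_\rho(\bar u)-x\in P.$$

**Lemma 4.2.** Solvability of reflection systems is undecidable.

*Proof.* Solvability of polynomial equations in positive integers is undecidable [8]. It suffices to consider systems of equations $x=1$, $x+y=z$ and $z=\mathrm{lcm}(x,y)$. Indeed, $q(x)=x^2+x$ equals $\mathrm{lcm}(x,x+1)$, and $q(x+y)=q(x)+q(y)+2xy$.

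Represent each unknown $x$ by a parameter $u_x$, intended to be $x\eta$ for a small parameter $\eta$. Let $\Phi$ place all parameters in $(0,1)$ and state the linear equations, with $\eta$ for 1. Integrality and least common multiples then reduce to conditions of two forms on parameters:

1. $v$ is an integer multiple of $u$;
2. no positive number $v-ku$, with integer $k\ge1$, is an integer multiple of $u'$.

Condition 1 holds iff some $X\subseteq[0,1)$ satisfies
$$v\in X,\qquad y\in X,\ y\ge u\Rightarrow y-u\in X,\qquad X\cap(0,u)=\emptyset .$$
Condition 2 holds iff some $Y,Y'\subseteq[0,1)$ satisfy
$$v\in Y,\quad y\in Y,\ y>u\Rightarrow y-u\in Y\cap Y',\quad y\in Y',\ y\ge u'\Rightarrow y-u'\in Y',\quad0\notin Y'.$$
Both equivalences follow by considering the least sets that contain the starting point and obey the implications. These sets consist of rationals.

Let $X_1,\dots,X_r$ be all the sets needed. Put $L=2r+1$ and $M_j=r+1+j$. We store $y\in X_j$ as $j+y\in P$, together with a mirror copy $M_j-y$. The rules are as follows.

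| Requirement | Guard $\theta$ | Term $\tau$ |
|---|---|---|
| $v\in X_j$ | $x=0$ | $j+v$ |
| mirror copy | $j\le x<j+1$ | $j+M_j$ |
| $y\in X_j,\ g(y)\Rightarrow y-u\in X_k$ | $M_j-1<x\le M_j$ and $g(M_j-x)$ | $M_j+k-u$ |
| no $y\in X_j$ satisfies $g$ | $M_j-1<x\le M_j$ and $g(M_j-x)$ | $-1$ |

Given a solution, the sets $X_j=\{y\in[0,1):j+y\in P\}$ meet the requirements. Conversely, given such sets of rationals, let $P$ consist of 0 and all stored numbers and mirror copies. The intervals used are disjoint and avoid 0, so $P$ obeys the rules. ∎

Given a reflection system, take fresh letters $q_j$. Read $u_j$ as $c_a(q_j)-2L-1$, and write $s$ for $2L-b$. Put
$$\mathit{Par}:=(b=2L)\wedge\Phi\wedge\bigwedge_j u_j\ge0 .$$
If $\mathit{Par}$ holds initially, the $q_j$ are unaffordable and $s$ measures the amount spent.

**Theorem 4.3.** Satisfiability is undecidable for formulas whose only non-empty patterns are $\forall$ and $\forall\exists$, even with one agent and no epistemic operators.

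*Proof.* Consider
$$\mathit{Par}\wedge[?]\Bigl(s\le L\wedge\bigwedge_\rho\bigl(\theta_\rho(s,\bar u)\to\langle ?\rangle\,s=\tau_\rho(\bar u)\bigr)\Bigr).$$
If it holds at $w$, the affordable prices at $w$ form a solution.

Conversely, given a solution, take one state with budget $2L$ and price each $q_j$ at $u_j+2L+1$. For each $x\in P$, give a fresh letter the price $x$. Let all other questions cost $2L+1$. Any two prices in $P$ are jointly affordable, so the formula holds. ∎

A word lies outside $\exists^*\forall^*$ iff deleting letters from it can produce $\forall\exists$. Hence Theorems 3.9, 4.1 and 4.3 prove parts 1 and 2 of Theorem 1.1.

### 4.3 The full logic

**Theorem 4.4.** With at least two agents, satisfiability for QSPQ is $\Sigma^1_1$-complete. Hardness holds at quantifier depth two, without epistemic operators.

*Proof.* For the upper bound, we first obtain a countable model. Start with the evaluation state. For every state already chosen, every context, and every formula $\hat K_i\psi$ or $\hat C_G\psi$ true there, add a witnessing path. Repeat this $\omega$ times.

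Restriction to the resulting countable set preserves truth in all contexts. This follows first for questions, by induction on the context length and then on the question. It then follows for all formulas by structural induction. The existence of a countable model, together with a truth predicate obeying the semantic clauses, is a $\Sigma^1_1$ statement.

For hardness, we use the following $\Sigma^1_1$-complete problem [9]. Given tiles $1,\dots,r$ with horizontal and vertical matching relations, is there a tiling of $\mathbb N^2$ in which tile 1 occurs infinitely often in the first column?

Let two agents $a,a'$ both have budget $L=r+2$. The formula
$$[?_a]\langle ?_{a'}\rangle(b_a=b_{a'})\wedge[?_{a'}]\langle ?_a\rangle(b_a=b_{a'})$$
says that they have the same set $P$ of affordable prices. After one purchase by each, the terms $L-b_a$ and $L-b_{a'}$ give the two prices separately. We can therefore express any sentence consisting of at most two quantifiers over $P$ followed by a Boolean combination of linear inequalities.

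For $0\le j\le r+1$, let $X_j=\{y\in(0,1]:j+y\in P\}$. Put $D=X_0$, $R=X_{r+1}$ and $X=X_1\cup\dots\cup X_r$. We express the following.

- $1\in X$, and $y\in X$ implies $y/2\in X$ and $y/3\in X$.
- The sets $X_1,\dots,X_r$ are pairwise disjoint.
- For tiles $j,k$: if $y\in X_j$ and $y/3\in X_k$, they match horizontally. If $y\in X_j$ and $y/2\in X_k$, they match vertically.
- If $y\in D$ and $y<1$, then $2y\in D$.
- $R$ is a non-empty subset of $D\cap X_1$ with no least element.

Place tile $j$ at $(i,k)$ when $3^{-i}2^{-k}\in X_j$. The first three conditions make this a tiling. Repeated doubling of a positive rational cannot stay below 1, so the fourth gives $D\subseteq\{2^{-k}:k\in\mathbb N\}$. The fifth now gives recurrence.

Conversely, a recurring tiling defines such sets. A one-state model realises the corresponding set of prices, as in Theorem 4.3. ∎

This completes the proof of Theorem 1.1.

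### 4.4 Two limits of the decision procedure

One may wish agents to know their own budgets and prices, as in the optional axioms (A1) and (A2) of [1]. One may also want an operator $[?_a^*]$ that ranges over all affordable finite sequences of queries by $a$, with repetitions allowed. Either change destroys decidability.

**Theorem 4.5.** Satisfiability is undecidable, already with one agent, in each of these settings.

1. Questions are propositional, $\mathsf{Bdg}_i$ and $\mathsf{Cost}_i$ are constant on each $\sim_i$-class, and the only non-empty patterns are $\exists$ and $\forall\forall$.
2. Models are unrestricted, and the only dynamic operators are positive, unnested occurrences of $[?_a^*]$.

The proof is in the Technical Appendix.

## 5 Related Work

Quantification over announcements was introduced in [2]. Undecidability results appear in [3, 4], and $\Sigma^1_1$-hardness with common knowledge in [5]. Decidable alternatives include quantification over refinements [10] and announcements on models given by mental programs [11].

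Closest in spirit to QSPQ is Hoshi's combination of APAL with state-dependent protocols [12], where a quantifier also ranges over only the actions available at a state. A protocol specifies the permitted sequences directly. Here they are determined by one budget and price list at each state, and formulas can inspect the remaining budget. The logic of [13] restricts announcements to Boolean formulas but imposes no prices.

Logics of knowledge within a budget are developed in [14, 15], using modalities indexed by resource bounds. Belardinelli and Rendsvig [16] study plan existence when attention is a bounded resource. Their problem starts from a given model and set of actions, whereas ours leaves the model and the affordable questions unspecified.

Several of our tools have familiar origins. Type elimination is due to Pratt [17]. Tree models made of small overlapping pieces are standard for guarded logics [18], and our decidable patterns recall the Bernays–Schönfinkel class. Addressing cells by holding letters fixed is familiar from ceteris paribus logic [19].

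Defining multiplication through divisibility goes back to Robinson [20]. Lemma 4.2 adapts the use of Hilbert's tenth problem for parametric one-counter automata in [21]. Theorem 4.4 is in the spirit of Halpern's result on Presburger arithmetic with unary predicates [22].

## 6 Discussion and Future Work

We have determined which nestings of quantifiers over paid queries admit a decision procedure. The decidable fragment covers specifications about purchasing plans of bounded length, about secrecy against such plans, and about plans that withstand every bounded response. It does so in the presence of common knowledge and epistemic questions. The proof relies on a feature of SPQ: a question may be affordable at one state and unaffordable at an indistinguishable one. Theorem 4.5 shows that, for propositional questions, decidability is lost once agents know their budgets and prices.

Three problems remain open here. The first is whether Theorem 4.5(1) extends to epistemic questions. The second is whether the pattern $\forall\exists$ becomes decidable when inequalities may only compare a budget with a constant. The third is to find a complete proof system for the alternation-free fragment, whose validities are decidable by Theorem 3.9.

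## Technical Appendix

Throughout, $K$ stands for $K_a$.

**Proof of Theorem 4.5(1).** Take a reflection system, with $\mathit{Par}$ and $s$ as in Section 4.2. For $\ell\in\{0,1\}$, use fresh letters $m_\ell$ and $e_{\rho,\ell}$, and put
$$\mathit{Node}_\ell:=s\le L\wedge K\neg m_\ell\wedge\bigwedge_\rho(\theta_\rho(s,\bar u)\to\hat Ke_{\rho,\ell}).$$
Consider the conjunction of $\mathit{Par}$, $\langle ?\rangle(s=0\wedge \mathit{Node}_0)$ and
$$\bigwedge_{\rho,\ell}K\Bigl(e_{\rho,\ell}\to\langle ?\rangle \mathit{Node}_{1-\ell}\wedge[?][?]\bigl(K\neg m_0\wedge K\neg m_1\to s=\tau_\rho(\bar u)\bigr)\Bigr).$$

Suppose that it holds at $w$. Prices and budgets are constant on the class of $w$. Let $P$ consist of the prices of questions that make some $\mathit{Node}_\ell$ true somewhere in this class. Then $0\in P\subseteq[0,L]$.

Let $A$, of price $x$, make $\mathit{Node}_\ell$ true at some state, and suppose $\theta_\rho(x,\bar u)$. The updated class of that state contains a state $v$ satisfying $e_{\rho,\ell}$. Some $B$, of price $y\in P$, makes $\mathit{Node}_{1-\ell}$ true at $v$. The two questions are jointly affordable. Since they are propositional, the class of $v$ after both lies within its class after either one. It therefore contains neither marker $m_0,m_1$, so $x+y=\tau_\rho(\bar u)$. Thus $P$ gives a solution.

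Conversely, given a solution, build a tree whose root is labelled 0. A node labelled $x$ has a child labelled $\tau_\rho(\bar u)-x$ for each rule with $\theta_\rho(x,\bar u)$. The states are the nodes and edges of this tree. All are indistinguishable and have budget $2L$. Among the letters $m$ and $e$, a node with depth of parity $\ell$ satisfies only $m_{1-\ell}$, and its outgoing $\rho$-edge satisfies only $e_{\rho,\ell}$.

For each node $v$, take a fresh letter $r_v$, true exactly at $v$ and its incident edges. Its price is the label of $v$. Price the $q_j$ as before, and let all other questions cost $2L+1$. Asking $r_v$ at $v$ or an incident edge makes $\mathit{Node}_\ell$ true for the parity $\ell$ of $v$.

At an edge $(v,v')$, the only affordable question that rules out $v$ is $r_{v'}$, up to similarity. Likewise, only $r_v$ rules out $v'$. Two questions that exclude both markers therefore cost $\tau_\rho(\bar u)$ in total, where $\rho$ is the rule of the edge. So the formula holds at the root. ∎

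**Proof of Theorem 4.5(2).** As in Lemma 4.2, solvability in positive integers is undecidable for systems of equations $x=1$, $x+y=z$ and $z=x^2+x$. We may assume that the system contains $x_0=1$, and that each equation $z=x^2+x$ comes with an equation $x+x_0=x'$.

Read each unknown $x_j$ as the price $c_a(r_j)$ of a fresh letter. Take further fresh letters $m_j$ and $q$, and now let $s$ be $c_a(q)-1-b$. Assert $s=0$, the linear equations, and
$$\bigwedge_j\Bigl(0<x_j\le b\ \wedge\ Kr_j\ \wedge\ \hat K\bigl(m_j\wedge\bigwedge_{k\ne j}c_a(r_k)=0\bigr)\Bigr).$$
For a set $J$ of unknowns and a linear condition $g$, put
$$\mathit{Avoid}(J,g):=[?_a^*]\Bigl(\bigwedge_{x_k\notin J}\hat Km_k\to\neg g(s)\Bigr).$$
Asking only letters $r_j$ with $x_j\in J$ preserves the antecedent. Hence $\mathit{Avoid}(J,g)$ implies that no affordable non-negative integer combination of $J$ satisfies $g$.

In particular, $\mathit{Avoid}(\{x\},\,z-x<s<z)$ forces $z$ to be an integer multiple of $x$. Use such conjuncts to make every unknown a multiple of $x_0$. For each equation $z=x^2+x$, make $z$ a multiple of both $x$ and $x'$, and add
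$$\mathit{Avoid}(\{x,x'\},\,s=z-x-x').$$
Then $z=kxx'$ for some integer $k\ge1$. By Sylvester's theorem for the coprime numbers $x$ and $x'$, the largest integer that is not a non-negative integer combination of them is $xx'-x-x'$. So $z-x-x'$ fails to be such a combination exactly when $k=1$. Any model of the formula thus gives a solution.

Conversely, take a solution, and let $B$ be its largest value. Use indistinguishable states $w$ and $w_j$, one for each unknown. All $r_j$ are true everywhere, and $m_j$ is true only at $w_j$. At $w$, the budget is $B$ and $r_j$ costs $x_j$. At $w_j$, the budget is 0, the letter $r_j$ costs 1, and every other $r_k$ is free. All remaining questions, including $q$, cost $B+1$.

After an affordable sequence at $w$, the antecedent of $\mathit{Avoid}(J,g)$ holds only if no $r_k$ with $x_k\notin J$ was asked, up to similarity. In that case $s$ is a non-negative integer combination of $J$. None of these combinations satisfies the corresponding condition $g$, so the formula holds at $w$. ∎
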